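# Minimax rates for distribution-free independence tests via optimal transport ranks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much power is lost when independence of two random vectors, of dimensions $p\ge q$, is tested through optimal transport ranks. Against $s$-smooth alternatives with regular marginals, the smallest total variation distance detectable by such tests is of order
$$\max\{n^{-2s/(4s+p+q)},\ n^{-3s/(4s+2p+q)}\},$$
after optimizing over all grids, cost functions, and test statistics. Transport ranks are therefore minimax optimal if and only if $p-q\le4s$. The loss is not caused by distribution-freeness, since another ranking avoids it. For $s\le1$, the same rate is the minimax rate of all tests when the marginals are arbitrary. If in addition $p-q\le4s$, a chi-square test on center-outward ranks and signs attains it with no condition on the marginals beyond absolute continuity. The proofs use a combinatorial information bound for optimal assignments and moment bounds for double-indexed permutation statistics under non-uniform permutations.

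## 1 Introduction

Suppose that $(X_1,Y_1),\dots,(X_n,Y_n)$ are drawn independently from a distribution $P$ on $\mathbb R^p\times\mathbb R^q$, labelled so that $p\ge q$. We study the power of rank tests of
$$H_0:\ P=P_X\otimes P_Y .$$

For $p=q=1$, consistent rank tests go back to Hoeffding (1948). Shi, Drton, and Han (2022) and Deb and Sen (2023) obtained consistent distribution-free tests in all dimensions. They evaluate the distance covariance of Székely et al. (2007) at multivariate ranks defined by optimal transport (Chernozhukov et al., 2017; Hallin et al., 2021). Shi, Hallin, Drton, and Han (2022) then proved nontrivial power along root-$n$ parametric paths, and Deb et al. (2021) and Shi et al. (2021) studied Pitman efficiency. These results fix either the alternative or the direction in which it approaches $H_0$.

The purpose of a consistent test, however, is to find dependence of unknown form, and the benchmark for this task is the minimax separation rate. For $s$-smooth alternatives the classical rate is
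$$\rho_n:=n^{-2s/(4s+p+q)};$$
see Ingster (1989), Berrett et al. (2021), Albert et al. (2022), and Kim et al. (2022). The multivariate tests known to attain it work with the original observations. This leads to the following question: can the minimax rate still be attained after the data have been reduced to transport ranks?

This paper answers the question. Put
$$\tilde\rho_n:=n^{-3s/(4s+2p+q)},$$
which exceeds $\rho_n$ exactly when $p-q>4s$. We prove that the minimax separation rates in total variation are as follows, up to constant factors.

| | all tests | all rank tests | transport rank tests |
|---|---|---|---|
| regular marginals, $s>0$ | $\rho_n$ | $\rho_n$ | $\rho_n\vee\tilde\rho_n$ |
| arbitrary marginals, $0<s\le1$ | $\rho_n\vee\tilde\rho_n$ | $\rho_n\vee\tilde\rho_n$ | $\rho_n\vee\tilde\rho_n$ |

The cost of transport ranks thus depends on the difference of the two dimensions. If $p=q$, nothing is lost in rate, however large $p$ is. If $p-q>4s$, a power of $n$ is lost, even with known uniform marginals, and no choice of grid, cost, scores, or statistic prevents this. For $s\le1$, the loss is exactly the one that every test suffers when the marginals are unrestricted. This is a nonparametric counterpart of the link between ranks and nuisance parameters described by Hallin and Werker (2003).

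The upper left entry is the classical rate. The lower left entry is the continuous version of the result of Diakonikolas and Kane (2016) for contingency tables. The last two columns are, to our knowledge, new.

The available rates for empirical transport maps, such as those of Ghosal and Sen (2022), require regular marginals. Our analysis never compares empirical and population ranks. We condition on the two order statistics and study the non-uniform permutation that links them.

Section 2 introduces the rankings. Section 3 defines the tests and states the main results. Section 4 presents the two combinatorial theorems behind them, and Section 5 comments on computation. Proofs are in the appendix.

**Notation.** Let $[n]=\{1,\dots,n\}$ and $(n)_r=n!/(n-r)!$. We write $\|\cdot\|$ for the Euclidean and Frobenius norms, and $|A|$ for the sum of the absolute entries of a matrix $A$. The chordal metric on $\mathbb R^d$ is
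$$\delta(x,x')=\|x-x'\|(1+\|x\|^2)^{-1/2}(1+\|x'\|^2)^{-1/2}.$$
It is the distance between stereographic images on a sphere of diameter one, and it is equivalent to the Euclidean metric on bounded sets. Constants $c,C>0$ may change from line to line. They depend only on the dimensions and on the parameters $s,L,\alpha$ introduced in Section 3.

## 2 Center-outward ranks and transport rankings

**Definition 2.1.** A *ranking* assigns to $x_1,\dots,x_n\in\mathbb R^d$ a possibly random permutation $(R_1,\dots,R_n)$ of the labels $[n]$. Reordering the data must reorder the $R_i$ in the same way, in distribution. The point with label $j$ is written $x_{(j)}$, and $[x_{(j)}]_{j=1}^n$ is the *order statistic*. A *rank test* ranks the two samples separately and uses the data only through the resulting permutations $R^X$ and $R^Y$.

**Definition 2.2.** A *transport ranking* draws $R$ uniformly from the minimizers of $\sum_i c_{R_i}(x_i)$. The costs $c_1,\dots,c_n:\mathbb R^d\to\mathbb R$ are arbitrary measurable functions. They may be chosen at random, independently of the data, and are known to the test. A *transport rank test* is a rank test that uses two transport rankings.

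Center-outward ranks and signs correspond to $c_j(x)=\|x-u_j\|^2$ for a grid $u_1,\dots,u_n$ in the unit ball. Definition 2.2 also covers all other grids, random grids, and any preliminary transformation that is chosen independently of the data.

Let $f=dP/d(P_X\otimes P_Y)$, and define the permutation $\pi$ by $\pi_{R_i^X}=R_i^Y$.

**Proposition 2.1.** *Given the two order statistics, the probability of $\pi$ is proportional to $\prod_i f(X_{(i)},Y_{(\pi_i)})$. In particular, $\pi$ is uniform under $H_0$.*

The next property is the only feature of optimal transport that our lower bound uses.

**Proposition 2.2.** *Consider a transport ranking with fixed costs and a set $J\subset[n]$ of size $r$. There is a probability measure $Q_J$ on the coordinates outside $J$ such that the law of $[X_{(j)}]_{j=1}^n$ is at most $(n)_r\,P_X^{\otimes J}\otimes Q_J$.*

For the positive result on center-outward ranks we use a polar grid whose points are repeated.

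**Definition 2.3.** Let $1/h$ be a positive integer. The *sites* $u_1,\dots,u_k$ are the points $r\omega$, where $r\in\{i/(h^{-1}+1):i\in[1/h]\}$ and $\omega$ runs through a maximal set of unit vectors at mutual distance at least $h$. Thus $k\asymp h^{-d}$. Assume $k\le n/2$. The grid $\mathcal G_h^d$ contains $t_a\in\{\lfloor n/k\rfloor,\lceil n/k\rceil\}$ copies of $u_a$, with $\sum_at_a=n$. The labels of these copies form the *block* $I_a$.

**Proposition 2.3.** *Consider the center-outward ranking with grid $\mathcal G_h^d$. Let $D_a$ be the chordal diameter of $\{x_{(j)}:j\in I_a\}$.*

*(i) For every data set, $\sum_a(t_a/n)D_a\le Ch$.*

*(ii) For an i.i.d. sample from an absolutely continuous law, the points $X_{(j)}$, $j\in I_a$, are conditionally i.i.d. given $[X_{(j)}]_{j\notin I_a}$.*

Part (i) adapts a packing argument for convex functions due to Carlier et al. (2024). Part (ii) is in the spirit of the statistically equivalent blocks of Tukey (1947).

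## 3 Minimax optimal distribution-free tests of independence

Write $g=f-1$. We measure dependence by $\Delta(P)=\int|g|\,dP_XdP_Y$, which is twice the total variation distance between $P$ and $P_X\otimes P_Y$. Fix $L\ge2$ and $\alpha\in(0,1/2)$.

**Definition 3.1.** In both of the following classes, $1/L\le f\le L$.

(a) *Regular marginals.* For $s>0$, the class $\mathcal R_s$ consists of the laws on $[0,1]^{p+q}$ whose marginal densities take values in $[1/L,L]$ and whose $f$ is Hölder of order $s$. That is, the derivatives of $f$ of order less than $s$ are bounded by $L$, and those of order $\lceil s\rceil-1$ are Hölder with exponent $s+1-\lceil s\rceil$ and constant $L$.

(b) *Arbitrary marginals.* For $0<s\le1$, the class $\mathcal A_s$ consists of the laws on $\mathbb R^{p+q}$ with absolutely continuous marginals such that, on the product of the marginal supports,
$$|f(x,y)-f(x',y')|\le L\{\delta(x,x')^s+\delta(y,y')^s\}.$$

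The marginals in $\mathcal A_s$ may have unbounded densities, disconnected supports, and no moments. For $s\le1$, the class $\mathcal R_s$ is contained in $\mathcal A_s$ with $L$ replaced by $(1+p)L$.

For a class $\mathcal C$ and a family of tests $\mathcal T$, let $\mathrm{sep}_n(\mathcal C,\mathcal T)$ be the infimum of all $\rho$ with the following property. Some test in $\mathcal T$ has level $\alpha$ on $\{P\in\mathcal C:\Delta(P)=0\}$ and power at least $1-\alpha$ on $\{P\in\mathcal C:\Delta(P)\ge\rho\}$. Write $\mathcal T_{\rm all}\supset\mathcal T_{\rm rank}\supset\mathcal T_{\rm OT}$ for all tests, rank tests, and transport rank tests.

**Theorem 3.1 (Minimax rates).** *Let $p\ge q\ge1$ be fixed and let $n\to\infty$.*

*(i) For every $s>0$,*
$$\mathrm{sep}_n(\mathcal R_s,\mathcal T_{\rm OT})\asymp\rho_n\vee\tilde\rho_n,\qquad \mathrm{sep}_n(\mathcal R_s,\mathcal T_{\rm rank})\asymp\mathrm{sep}_n(\mathcal R_s,\mathcal T_{\rm all})\asymp\rho_n .$$
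*The lower bound for $\mathcal T_{\rm OT}$ holds even if both marginals are known to be uniform and the test sees $Y_1,\dots,Y_n$ themselves.*

*(ii) For $0<s\le1$ and each of the three families, $\mathrm{sep}_n(\mathcal A_s,\mathcal T)\asymp\rho_n\vee\tilde\rho_n$.*

All upper bounds are attained by tests of one form. Let $A$ and $B$ be symmetric nonnegative $n\times n$ matrices with zero diagonal. Assume that the row sums of $A$ are at most one and those of $B$ equal one. Define
$$T=\sum_{i,i'}A_{ii'}B_{\pi_i\pi_{i'}}-\frac{|A|}{n-1}.\tag{3.1}$$
We reject $H_0$ if $T>Q_{1-\alpha}$, the $(1-\alpha)$ quantile of $T$ under a uniform $\pi$. By Proposition 2.1, this test is distribution-free and has level $\alpha$ for every $n$.

The *block matrix* of a partition of $[n]$ into blocks $I_a$ of sizes $t_a\ge2$ has entry $1/(t_a-1)$ for distinct $i,i'\in I_a$, and zero elsewhere. If $A$ and $B$ are block matrices, with block sizes $t_a$ and $t_b'$, then
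$$T=\sum_{a,b}\frac{n_{ab}(n_{ab}-1)}{(t_a-1)(t_b'-1)}-\frac n{n-1},\tag{3.2}$$
where $n_{ab}$ counts the observations in $X$-block $a$ and $Y$-block $b$. For equal block sizes this is an affine function of Pearson's statistic.

**Theorem 3.2 (Optimality of center-outward ranks and signs).** *Let $0<s\le1$ and $p-q\le4s$. Choose $h\asymp\rho_n^{1/s}$, with a constant large enough that $\mathcal G_h^p$ and $\mathcal G_h^q$ have at most $n/2$ sites. Apply (3.2) to the center-outward rankings with these grids. Then there is a constant $\kappa$ such that, for all large $n$, the power is at least $1-\alpha$ against every $P\in\mathcal A_s$ with $\Delta(P)\ge\kappa\rho_n$.*

The remaining cases use three further rankings.

- *Cube ranking.* Cut $[0,1]^d$ into cubes of side $h$, numbered so that consecutive cubes touch. Sort the data by cube number. As blocks, take runs of consecutive labels with lengths between $t=\lfloor nh^d/(4L)\rfloor$ and $2t$.
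- *Scrambled ranking.* For $s\le1$, cut $\mathbb R^p$ into $O(h^{-p})$ cells of chordal diameter at most $h$. For $s>1$, use the cubes as cells. Put the cells in uniformly random order and sort the data accordingly.
- *Collision ranking.* With the same cells, list first those holding at least two observations and then those holding one, each group in uniformly random order. Sort the data accordingly.

Ties within a cell are always broken uniformly. The first two are transport rankings, with $c_j(x)=\{j-\iota(x)\}^2$, where $\iota(x)$ is the position of the cell of $x$. The *path matrix* of length $N$ has $A_{j,j+1}=A_{j+1,j}=1/2$ for $j<N$, and zero elsewhere.

**Theorem 3.3.** *Rank $Y$ by the center-outward ranking with grid $\mathcal G_h^q$ if $s\le1$, and by the cube ranking if $s>1$. Let $B$ be the corresponding block matrix. In each of the following cases there is a constant $\kappa$ such that, for all large $n$, the test (3.1) has power at least $1-\alpha$ against every $P$ in the stated class with $\Delta(P)\ge\kappa h^s$.*

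*(i) Let $s>1$, $p-q<4s$, and $h^s\asymp\rho_n$. Use the cube ranking for $X$, with its block matrix. The class is $\mathcal R_s$.*

*(ii) Let $p-q\ge4s$ and $h^s\asymp\tilde\rho_n$. Use the scrambled ranking for $X$, with the path matrix of length $N=n$. The class is $\mathcal R_s$ and, if $s\le1$, also $\mathcal A_s$.*

*(iii) Let $p-q>4s$ and $h^s\asymp\rho_n$. Use the collision ranking for $X$, with the path matrix of length $N=\lceil C_0n^2h^p\rceil$ for a large constant $C_0$. The class is $\mathcal R_s$.*

**Remark 3.1.** The condition $p-q>4s$ says that the optimal bandwidth $\rho_n^{1/s}$ is smaller than the typical spacing $n^{-1/p}$ of the $X_i$. The evidence for dependence then comes from a few unusually close pairs. The collision ranking gives these pairs known labels. By Proposition 2.2, a transport ranking cannot do so.

**Remark 3.2.** The lower bound applies to every transport ranking, including that of Shi, Drton, and Han (2022). For the quadratic cost, we prove attainment only in the range of Theorem 3.2 and for grids with repeated points. The bandwidths depend on $s$. Running one of our tests together with theirs, each at level $\alpha/2$, retains both the rate and their consistency against fixed alternatives.

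## 4 Theoretical analysis

The statistic (3.1) is a double-indexed permutation statistic. Its theory is well developed for uniform $\pi$; see Shi, Drton, and Han (2022), Liu et al. (2026), and Zou et al. (2026). Uniform power bounds require the weighted permutations of Proposition 2.1, without contiguity to the null.

Rescaling rows and columns of the weights does not change the law of $\pi$. Moreover, every positive square matrix can be rescaled to have all row and column means equal to one (Sinkhorn, 1964). It therefore suffices to treat such weights.

**Theorem 4.1.** *Let $w$ be an $n\times n$ matrix with entries in $[\lambda,1/\lambda]$ and all row and column means equal to one. Let $\pi$ have probability proportional to $\prod_iw_{i\pi_i}$, and put $G_{ij}=(w_{ij}-1)/n$. Then, for $n\ge n_0(\lambda)$, the statistic (3.1) satisfies*
$$|ET-\mathrm{tr}(AGBG^\top)|\le\frac{C_\lambda}n,\qquad \mathrm{Var}(T)\le C_\lambda\Big(\frac{\|A\|^2\|B\|^2}{n^2}+\frac\beta n\Big),$$
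*where $\beta=\min\{\|G\|^2,|A|/n\}$.*

The proof compares ratios of permanents. Related approximations for permanents of doubly stochastic matrices are due to McCullagh (2014).

The second theorem bounds the information in a transport ranking. Cut $[0,1]^p$ and $[0,1]^q$ into $k=h^{-p}$ and $m=h^{-q}$ cubes. Fix nonzero smooth functions $\varphi$ and $\tilde\varphi$, compactly supported in the two open unit cubes, bounded by one in absolute value, and with integral zero. Let $\varphi_a$ and $\tilde\varphi_b$ be their copies on the small cubes, rescaled in the argument only. For signs $\varepsilon_{ab}$ and $0<\theta\le1/2$, put
$$g_\varepsilon(x,y)=\theta\sum_{a,b}\varepsilon_{ab}\,\varphi_a(x)\tilde\varphi_b(y).\tag{4.1}$$
The density $1+g_\varepsilon$ has uniform marginals.

**Theorem 4.2.** *Draw the signs independently and uniformly, and then draw the sample from $1+g_\varepsilon$. Rank the $X_i$ by any transport ranking with fixed costs, and let $Y_{[j]}$ be the partner of $X_{(j)}$. If $n^3\theta^4<k^2m^2$, the density $\mathcal L$ of $(Y_{[1]},\dots,Y_{[n]})$ satisfies*
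$$\int\mathcal L^2\le\Big(1-\frac{n^3\theta^4}{k^2m^2}\Big)^{-m/2}.$$

For the full data, the chi-square divergence is governed by $n^2\theta^4/(km)$. Theorem 4.2 shows that when $k>n$, a transport ranking retains at most a fraction of order $n/k$ of it.

## 5 Computational aspects

The rankings in Theorem 3.2 are transportation problems with $n$ sources and at most $n/2$ distinct targets. The three further rankings of Theorem 3.3 require only sorting. Given the ranks, each statistic is a sum of at most $n$ nonzero terms. The critical value depends only on $A$, $B$, and $\alpha$, so it can be simulated once, before any data are collected.

## Appendix A: Proofs

The following elementary inequality is used twice.

**Lemma A.1.** *Let $0<\lambda\le1$. Let the vectors $u,u'$ have entries at least $\lambda$ and means within $\epsilon\le\lambda/4$ of one. If $z$ is positive and $\max z/\min z\le1+b$, then*
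$$\frac{\sum_lu_l'z_l}{\sum_lu_lz_l}\le1+3\epsilon+(1-\lambda/2)b .$$

*Proof.* Normalize so that $\min z=1$. The mean of $u_lz_l$ is at least $1-\epsilon$. Since $(u_l'-u_l)(z_l-1)\le(u_l'-\lambda)b$, the mean of $(u_l'-u_l)z_l$ is at most $2\epsilon+(1+\epsilon-\lambda)b$. Dividing gives the claim. ∎

### A.1 Proofs for Section 2

Let $\chi(x)$ be the probability that a ranking returns the identity on $x=(x_1,\dots,x_n)$. By equivariance, the order statistic of an i.i.d. sample has density $n!\,\chi$ with respect to $P_X^{\otimes n}$.

#### A.1.1 Proof of Proposition 2.1

Condition on the costs, if they are random. On the event that $R^X$ and $R^Y$ take given values, the two order statistics have density $\chi_X(x)\chi_Y(y)\prod_if(x_i,y_{\pi_i})$ with respect to $P_X^{\otimes n}\otimes P_Y^{\otimes n}$. Each $\pi$ arises from $n!$ pairs $(R^X,R^Y)$. ∎

#### A.1.2 Proof of Proposition 2.2

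Here $\chi(x)$ is the indicator that the identity is optimal, divided by the number of optimal assignments. Define $\chi'$ in the same way for the assignment problem restricted to the points and labels outside $J$.

Suppose that the identity is optimal. Then it is optimal in the restricted problem. Also, each optimum of the restricted problem extends, by the identity on $J$, to an optimum of the full problem. Hence $\chi\le\chi'$. Take for $Q_J$ the law of the order statistic in the restricted problem, which has density $(n-r)!\,\chi'$. ∎

#### A.1.3 Proof of Proposition 2.3

**Step I.** We show that every convex $\Lambda$-Lipschitz function $\psi$ on $\mathbb R^d$ satisfies
$$\sum_a\operatorname{diam}\partial\psi(u_a)\le C\Lambda h^{1-d}.\tag{A.1}$$
Let $\mu\ge0$ be the distributional Laplacian of $\psi$. The mean of $\psi(u+t\omega)$ over unit vectors $\omega$ is convex and even in $t$. Its left derivative $H_u(t)$, $t>0$, is therefore nondecreasing with values in $[0,\Lambda]$. By the divergence theorem and mollification, the open ball $B(u,t)$ has measure
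$$\mu(B(u,t))=\sigma_dt^{d-1}H_u(t),$$
where $\sigma_d$ is the area of the unit sphere and $\sigma_1=2$.

For $x,x'\in\partial\psi(u)$ we have $\psi(u+t\omega)+\psi(u-t\omega)-2\psi(u)\ge t|\langle x-x',\omega\rangle|$. Averaging over $\omega$ gives $H_u(t)\ge c\operatorname{diam}\partial\psi(u)$.

Fix a grid radius $r$ and put $r_\pm=r(1\pm h/2)$. The balls $B(u_a,rh/2)$ with $\|u_a\|=r$ are disjoint and lie in $B(0,r_+)\setminus B(0,r_-)$. Hence
$$\begin{aligned}\sum_{\|u_a\|=r}\operatorname{diam}\partial\psi(u_a)&\le C(rh)^{1-d}\{r_+^{d-1}H_0(r_+)-r_-^{d-1}H_0(r_-)\}\\&\le Ch^{1-d}\{H_0(r_+)-H_0(r_-)+\Lambda h\}.\end{aligned}$$
There are $1/h$ radii, and the intervals $[r_-,r_+]$ have bounded overlap. Summing over $r$ proves (A.1).

**Step II.** By linear programming duality there is a finite convex function $\phi$ with $u_a\in\partial\phi(x_{(j)})$ for all $j\in I_a$. For $\Lambda=2,4,8,\dots$, put
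$$\psi_\Lambda(u)=\max_{\|x\|\le\Lambda}\{\langle u,x\rangle-\phi(x)\}.$$
This function is convex and $\Lambda$-Lipschitz, and every maximizer is a subgradient at $u$.

Each data point $x$ of block $a$ is a global maximizer of the concave function $\langle u_a,\cdot\rangle-\phi$. If $\|x\|\le\Lambda$, it follows that $x\in\partial\psi_\Lambda(u_a)$. If $\|x\|>\Lambda$, moving from a constrained maximizer towards $x$ shows that $\partial\psi_\Lambda(u_a)$ contains a point of norm $\Lambda$.

Let $x,x'$ belong to block $a$, with $\|x\|\le\|x'\|$. Choose $\Lambda$ with $2(1+\|x\|)\le\Lambda<4(1+\|x\|)$, so that $1+\|x\|^2\ge\Lambda^2/32$. If $\|x'\|\le\Lambda$, then $\delta(x,x')\le32\Lambda^{-2}\|x-x'\|$. Otherwise $\delta(x,x')\le12/\Lambda$, while $\operatorname{diam}\partial\psi_\Lambda(u_a)\ge\Lambda/2$. Thus
$$D_a\le32\sum_\Lambda\Lambda^{-2}\operatorname{diam}\partial\psi_\Lambda(u_a).$$
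Since $t_a/n\le Ch^d$, part (i) follows from (A.1).

**Step III.** The costs of two different allocations of points to sites differ by a nonzero linear function of the data. The optimal allocation is thus almost surely unique, and $\chi$ is a constant times the indicator that the identity is optimal.

Any reallocation decomposes into cycles through distinct sites. So the identity is optimal if and only if no such cycle lowers the cost. Each cycle moves at most one point of block $a$, and the constraints are the same for every label in $I_a$. Given the other blocks, the indicator therefore has the form $\prod_{j\in I_a}1(x_j\in\mathcal C_a)$ for some set $\mathcal C_a$. This proves (ii). ∎

### A.2 Proofs for Section 3

We begin with a reduction common to Theorems 3.2 and 3.3. Let $\Delta=\Delta(P)\ge\kappa h^s$ and $\epsilon_n=(\log n/n)^{1/2}$. In all cases $\epsilon_n=o(h^s)$.

Constants $c,C$ do not depend on $\kappa$. "With high probability" (w.h.p.) means that the failure probability can be made arbitrarily small, uniformly over the class, by taking first $\kappa$ and then $n$ large.

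Put $F_{ij}=g(X_{(i)},Y_{(j)})/n$. By Hoeffding's inequality, w.h.p. all row and column means of the matrix $f(X_{(i)},Y_{(j)})$ are $1+O(\epsilon_n)$. Let $w_{ij}=z_iz_j'f(X_{(i)},Y_{(j)})$ be its Sinkhorn scaling. Write $1+b=\max z/\min z$ and $1+b'=\max z'/\min z'$.

Since $1/z_i=n^{-1}\sum_jf(X_{(i)},Y_{(j)})z_j'$, Lemma A.1 gives $b\le C\epsilon_n+\{1-1/(2L)\}b'$. The same holds with $b$ and $b'$ exchanged. Hence $b,b'=O(\epsilon_n)$, and the row equations give $z_iz_j'=1+O(\epsilon_n)$. With $G$ as in Theorem 4.1,
$$\max_{i,j}n|G_{ij}-F_{ij}|\le C\epsilon_n\quad\text{w.h.p.}\tag{A.2}$$

Put $S=\mathrm{tr}(AGBG^\top)$ and $\tau=\|A\|\|B\|/n\ge1/n$. Theorem 4.1 with $w\equiv1$ gives $Q_{1-\alpha}\le C\tau$. Now apply Theorem 4.1 and Chebyshev's inequality conditionally on the order statistics. It suffices to show that
$$S\ge K\{\tau+(\beta/n)^{1/2}\}\quad\text{w.h.p.},\tag{A.3}$$
where $K\to\infty$ as $\kappa\to\infty$. We may also discard an event of probability $\alpha/2$.

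A block matrix equals $\Pi-B'$, where $\Pi$ is the projection that averages within blocks, and $B'=(I-\Pi)/(t-1)$ on a block of size $t$. If there are $m$ blocks, then $|B'|=2m$, and the block matrix has squared norm at most $2m$. In all our tests, $B$ has $m\asymp h^{-q}$ blocks.

Let $\nu_b$ be the empirical measure of the $b$-th $Y$-block, and define
$$\Gamma(y,y')=\frac1n\sum_{i,i'}A_{ii'}g(X_{(i)},y)g(X_{(i')},y'),\qquad\Gamma(\nu)=\iint\Gamma\,d\nu\,d\nu .$$
Replacing $G$ by $F$ and $B$ by $\Pi$ gives, on the event (A.2),
$$S=\sum_b\frac{t_b'}n\Gamma(\nu_b)+O\Big\{\frac{|A|}n\Big(\epsilon_n+\frac mn\Big)\Big\}.\tag{A.4}$$

Several deviation bounds below are needed uniformly in $(y,y')$. The functions involved are uniformly Hölder after normalization, and the support of $P_Y$ has chordal nets of polynomial size at every polynomial resolution. A bound for fixed $(y,y')$ that fails with probability at most $n^{-C}$, for large $C$, therefore suffices.

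#### A.2.1 Proof of Theorem 3.2

Here $n\asymp h^{-2s-(p+q)/2}$, so that $\tau+m/n\le Ch^{2s}$. By the bounded differences inequality,
$$\hat\Delta:=n^{-2}\sum_{i,j}|g(X_i,Y_j)|=\Delta+O(\epsilon_n)\quad\text{w.h.p.}$$
In particular, $\beta\le\|G\|^2\le C\Delta$. Since $6s\le4s+p+q$, we have $n\Delta^3\ge c\kappa^3$. Hence
$$\tau+(\beta/n)^{1/2}\le C\kappa^{-3/2}\Delta^2,$$
and it remains to prove that $S\ge\Delta^2/8$ w.h.p.

Let $D_a$ and $D_b'$ be the chordal diameters of the $X$- and $Y$-blocks. Proposition 2.3(i) and Jensen's inequality give
$$\sum_a\frac{t_a}nD_a^s+\sum_b\frac{t_b'}n(D_b')^s\le Ch^s.\tag{A.5}$$

**Case 1: $p\le3$.** Write $A=\Pi_X-A'$ and $B=\Pi_Y-B'$. As $A'$ is positive semidefinite,
$$S\ge\|\Pi_XG\Pi_Y\|^2-\mathrm{tr}(G^\top A'G)-Cm/n.$$
The norm $\|\Pi_XG\Pi_Y\|$ is the weighted root mean square of the block averages of $nG$. It is at least their weighted mean absolute value. By (A.2) and (A.5), it is thus at least $\hat\Delta-Ch^s\ge\Delta/2$.

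Since $D_a\le1$,
$$\mathrm{tr}(G^\top A'G)\le\frac{Ck}n\Big(\sum_a\frac{t_a}nD_a^{2s}+\epsilon_n^2\Big)\le\frac{Ck}n\big(h^{\min(2s,1)}+\epsilon_n^2\big).$$
This is $O(h^{2s})$. For $s\le1/2$, use $k\le n$. For $s>1/2$, use also $kh/n\asymp h^{2s+1-(p-q)/2}$ and $p-q\le2$. Hence $S\ge\Delta^2/4-Ch^{2s}\ge\Delta^2/8$.

**Case 2: $p\ge4$.** The preceding bound on the negative term may now be too weak, and we use Proposition 2.3(ii) instead. Define
$$\xi_a(y,y')=\frac1{(t_a)_2}\sum_{i\ne i'\in I_a}g(X_{(i)},y)g(X_{(i')},y'),\qquad\zeta_a(y)=\frac1{t_a}\sum_{i\in I_a}|g(X_{(i)},y)|.$$
Then $\Gamma=\sum_a(t_a/n)\xi_a$ and $|\xi_a(y,y')|\le L\zeta_a(y)$. Let $E_a$ denote integration against a regular conditional law given the $X$-blocks $1,\dots,a-1$. Put
$$\tilde\Gamma=\sum_a\frac{t_a}nE_a\xi_a,\qquad V=\sum_a\frac{t_a}nE_a\zeta_a,\qquad\tilde D=L\sum_a\frac{t_a}nE_aD_a^s .$$
By (A.5) and Markov's inequality, $\tilde D\le\Delta/8$ w.h.p.

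We first bound $\tilde\Gamma$ from below. Let $\mu_a(y)$ be the conditional mean of $g(X_{(i)},y)$, $i\in I_a$, given all the other $X$-blocks. By Proposition 2.3(ii), the conditional mean of $\xi_a(y,y')$ is $\mu_a(y)\mu_a(y')$.

For i.i.d. variables $U,U'$ we have $|EU|\ge E|U|-E|U-U'|$. So $|\mu_a(y)|$ is at least the conditional mean of $\zeta_a(y)-LD_a^s$.

Let $\nu$ be any probability measure on the support of $P_Y$, carried by a set of chordal diameter $D'$. The tower property and Jensen's inequality give
$$\tilde\Gamma(\nu)=\sum_a\frac{t_a}nE_a\Big(\int\mu_a\,d\nu\Big)^2\ge\Big(\int V\,d\nu-\tilde D-L(D')^s\Big)_+^2.\tag{A.6}$$
This holds simultaneously for all $\nu$, so it may be evaluated at the random measures $\nu_b$.

We next compare $\Gamma$ with $\tilde\Gamma$. Let $Z_a$ be adapted with $|Z_a|\le C_1/k$, and let $0<\gamma\le1$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$, applied to $x=\pm\gamma kZ_a/C_1$, yields exponential supermartingales. Hence, with probability at least $1-2e^{-u}$,
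$$\Big|\sum_a(Z_a-E_aZ_a)\Big|\le\gamma\sum_aE_a|Z_a|+\frac{C_1u}{\gamma k}.$$
Take $\gamma=\Delta/\log n$ and $u=C\log n$. Because $p\ge4$, we have $k\Delta^3\ge ch^{3s-p}\ge c/h$, so the last term is $o(\Delta^2)$. Therefore, w.h.p. and uniformly in $y,y'$,
$$|\Gamma(y,y')-\tilde\Gamma(y,y')|+\Big|\frac1n\sum_i|g(X_i,y)|-V(y)\Big|\le o(\Delta)\{V(y)+\Delta\}.$$
Averaging over $y=Y_1,\dots,Y_n$ shows that $n^{-1}\sum_jV(Y_j)=\{1+o(1)\}\Delta$. By (A.5), (A.6), and Jensen's inequality,
$$\sum_b\frac{t_b'}n\Gamma(\nu_b)\ge\big(\{1+o(1)\}\Delta-\Delta/8-Ch^s\big)_+^2-o(\Delta^2)\ge\Delta^2/4.$$
Finally, $\epsilon_n=o(h^{2s})$ because $p+q>4s$. So (A.4) gives $S\ge\Delta^2/8$. ∎

#### A.2.2 Proof of Theorem 3.3

**Step I. Preliminaries for $s>1$.** Whenever the cube ranking is used, $nh^d\ge n^c$. By Chernoff's bound, w.h.p. every cube holds at least $nh^d/(2L)$ observations. Each block then lies in two consecutive cubes.

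Let $\mathrm{osc}(x,y)$ be the oscillation of $g$ over the union of the $h$-cubes of $[0,1]^{p+q}$ that touch the cube containing $(x,y)$. Put $\ell=\kappa^{1/s}h$. Cover the unit cube, with bounded overlap, by subcubes $Q$ with side of order $\ell$, so that each such union lies in some $Q$.

Taylor's theorem and the equivalence of norms on polynomials of bounded degree give
$$\ell\sup_Q\|\nabla g\|\le C\Big(\frac1{\mathrm{vol}(Q)}\int_Q|g|+\ell^s\Big).$$
Since $\ell^s\le\Delta$, the norms in $L^r(P_X\otimes P_Y)$ satisfy
$$\|\mathrm{osc}\|_r\le C\kappa^{-1/s}\|g\|_r,\qquad r=1,2.\tag{A.7}$$
For the use of histograms in testing at arbitrary smoothness, compare Arias-Castro et al. (2018).

**Step II. Proof of (i).** Put $\sigma=\|g\|_2\ge\Delta$. The V-statistic $\|F\|^2$ has mean $\sigma^2\{1+O(1/n)\}$ and variance $O(\sigma^2/n)$. Together with (A.2), this gives $\|G\|=\{1+o(1)\}\sigma$ w.h.p.

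Both $A$ and $B$ have unit row sums, so
$$\begin{aligned}S&=\|G\|^2-\frac12\sum_{i,i',j,j'}A_{ii'}B_{jj'}(G_{ij}-G_{i'j'})^2\\&\ge\|G\|^2-\frac1{n^2}\sum_{i,j}\mathrm{osc}(X_i,Y_j)^2-C\epsilon_n^2 .\end{aligned}$$
By (A.7) and Markov's inequality, $S\ge\sigma^2/2$ w.h.p. Since $\tau\le Ch^{2s}$ and $\beta/n=o(\sigma^4)$, (A.3) holds.

**Step III. The path statistic.** We treat (ii) and (iii) together. In both cases
$$nh^p\le C,\qquad N\le n,\qquad n^2h^{p+2s}\asymp(Nm)^{1/2}.\tag{A.8}$$
Index the $k\le Ch^{-p}$ cells of positive probability by $a$. Let $P_a$ be the probability of cell $a$ and $n_a$ its count. Put $\bar g_a(y)=E\{g(X,y)\mid X\in\text{cell }a\}$.

In case (iii), $P_a\le Ch^p$. The expected number of observations that share a cell is then at most $Cn^2h^p$. For large $C_0$, all of them have labels at most $N$ with probability at least $1-\alpha/2$, and we work on this event.

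Let $a(j)$ be the cell of $X_{(j)}$. Given the cells and the ranks, the $X_{(j)}$ are independent, each with the conditional law of its cell. By the bounded differences inequality, $n\Gamma(y,y')$ is w.h.p. uniformly within $C(N\log n)^{1/2}$ of the symmetrization of
$$\sum_{j<N}\bar g_{a(j)}(y)\,\bar g_{a(j+1)}(y').$$
The terms with $a(j)=a(j+1)$ sum to $\sum_a(n_a-1)_+\bar g_a(y)\bar g_a(y')$.

Now condition only on the cell of each observation. The other terms form one sum in case (ii), and two sums plus a single bounded term in case (iii). Each sum runs over consecutive pairs in a uniformly drawn ordered sample of some $N'\le N$ cells out of $N''$. If it is not empty, its conditional mean is
$$\frac{N'-1}{(N'')_2}\Big(\sum_a\bar g_a(y)\Big)\Big(\sum_a\bar g_a(y')\Big)+O(1),$$
where the sums run over the $N''$ cells. The leading term is a positive semidefinite kernel.

Exchanging two cells changes at most four terms, so the Doob martingale of the draws has bounded increments. By Azuma's inequality, each sum is w.h.p. uniformly within $C(N\log n)^{1/2}$ of its mean.

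Substitute these estimates in (A.4). Since $m\gg\log n$ and $N(\epsilon_n+m/n)\le C(Nm)^{1/2}$, we obtain
$$nS\ge\sum_a(n_a-1)_+\sum_b\frac{t_b'}n\Big(\int\bar g_a\,d\nu_b\Big)^2-C(Nm)^{1/2}.\tag{A.9}$$

**Step IV. Counting collisions.** For $s\le1$, put $e_a=Ch^s$. For $s>1$, put $e_a=\int\mathrm{osc}(x,y)\,dP_Y(y)$ with $x$ in cell $a$. In both cases $\sum_aP_ae_a\le\Delta/8$ for large $\kappa$.

Apply Hoeffding's inequality to the $Y_j$, and use Proposition 2.3(i) or Step I for the $Y$-blocks. By Jensen's inequality, w.h.p. the inner sum in (A.9) is, for every $a$, at least the deterministic number
$$\phi_a:=\Big(\int|\bar g_a|\,dP_Y-e_a-C\epsilon_n\Big)_+^2 .$$
Moreover, $\sum_aP_a\phi_a^{1/2}\ge\Delta-2\sum_aP_ae_a-C\epsilon_n\ge\Delta/2$.

Let $W=\sum_a(n_a-1)_+\phi_a$. If $nP_a\le2$, then $E(n_a-1)_+\ge\Pr(n_a=2)\ge c(nP_a)^2$. Otherwise $E(n_a-1)_+\ge nP_a/2$. One of these two groups of cells contributes at least $\Delta/4$ to $\sum_aP_a\phi_a^{1/2}$. The Cauchy–Schwarz inequality and (A.8) give
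$$EW\ge c\min(n^2/k,\,n)\Delta^2\ge c\kappa^2(Nm)^{1/2}.$$
The Efron–Stein inequality, applied by deleting one observation, gives
$$\mathrm{Var}(W)\le E\sum_an_a1(n_a\ge2)\phi_a^2\le C\,EW.$$
So $W\ge EW/2$ w.h.p., and $nS\ge(c\kappa^2-C)(Nm)^{1/2}$. Since $n\tau\le(Nm)^{1/2}$ and $n(\beta/n)^{1/2}\le N^{1/2}$, (A.3) follows. ∎

#### A.2.3 Proof of Theorem 3.1

The upper bounds follow from Theorems 3.2 and 3.3, noting that $\rho_n=\tilde\rho_n$ when $p-q=4s$.

For the lower bounds, take $\theta=c_0h^s$ in (4.1). For small $c_0$, the density $1+g_\varepsilon$ lies in $\mathcal R_s$, and also in $\mathcal A_s$ if $s\le1$. It has $\Delta\asymp\theta$. It suffices to make the chi-square divergence between the mixed alternative and the null small, since the two error probabilities then sum to more than $2\alpha$.

**Step I. The bound $\rho_n$ for all tests.** This is Ingster's argument. Put $\theta'=\theta^2\int\varphi^2\int\tilde\varphi^2\le\theta^2$, and let $\bar\varepsilon_r$ be the mean of $r$ independent signs. The second moment of the likelihood ratio is
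$$E(1+\theta'\bar\varepsilon_{km})^n\le\exp\{n^2\theta^4/(2km)\}.$$
For $1/h=\lceil\rho_n^{-1/s}\rceil$, the exponent is at most $c_0^4/2$.

**Step II. The bound $\tilde\rho_n$ for transport rank tests.** Condition on the costs. Observing $(R^X,Y_1,\dots,Y_n)$ is equivalent to observing $R^X$ and $[Y_{[j]}]_{j=1}^n$. Under every i.i.d. law, exchangeability makes $R^X$ uniform and independent of the latter vector. The divergence is therefore $\int\mathcal L^2-1$.

For $1/h=\lceil\tilde\rho_n^{-1/s}\rceil$ we have $n^3\theta^4/(k^2m)\le c_0^4$. By Theorem 4.2, the divergence is $O(c_0^4)$, whatever the costs.

**Step III. The bound $\tilde\rho_n$ for all tests on $\mathcal A_s$.** We may assume $p-q>4s$. We hide the signal among heavy cells, as in Diakonikolas and Kane (2016). Take $h$ as in Step II, so that $\lambda:=2n/k\to0$.

Independently, declare each $X$-cube heavy with probability $\lambda$, and light otherwise. A heavy cube receives a Poisson$(1)$ number of observations and a light cube a Poisson$(\lambda)$ number. The $X$-values are uniform on the cube. Under the null, the $Y$-values are uniform. Under the alternative, they have density $1+g_\varepsilon(x,\cdot)$ on light cubes and are uniform on heavy ones.

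Given the types, the signs, and the total count, the observations are i.i.d. from a law in $\mathcal A_s$. With probability tending to one, there are at least $n$ of them and the light cubes carry mass at least $1/3$. On the latter event the alternative has $\Delta\ge c\theta$. It thus suffices to bound the divergence in this Poisson experiment, in which the cubes are independent.

A cube has count $r$ with probability at least $\lambda/(e\,r!)$. It is light with count $r$ with probability at most $\lambda^r/r!$. Given the latter event, the divergence of its observations is $E(1+\theta'\bar\varepsilon_m)^r-1$. This vanishes for $r\le1$, and is at most $2^r\theta^4/m$ by the binomial theorem. The divergence for one cube is thus at most
$$\sum_{r\ge2}\frac{(\lambda^r/r!)^2}{\lambda/(e\,r!)}\cdot\frac{2^r\theta^4}m\le\frac{C\lambda^3\theta^4}m .$$
The total divergence is at most $\exp(Ck\lambda^3\theta^4/m)-1=O(c_0^4)$. ∎

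### A.3 Proofs for Section 4

#### A.3.1 Proof of Theorem 4.1

Constants in this proof depend only on $\lambda$.

**Step I. Marginals of $\pi$.** For sets $I,J\subset[n]$ of size $t$, let $\mathrm{per}(I,J)$ be the permanent of $w$ with rows $I$ and columns $J$ deleted. Let $1+b_t$ be the largest ratio of two such permanents that differ by exchanging one element of $I$ or one element of $J$.

Expanding along a row gives
$$\frac{\mathrm{per}(I_0\cup\{i\},J)}{\mathrm{per}(I_0\cup\{i'\},J)}=\frac{\sum_{l\notin J}w_{i'l}z_l}{\sum_{l\notin J}w_{il}z_l},\qquad z_l=\mathrm{per}(I_0\cup\{i,i'\},J\cup\{l\}),$$
and similarly for columns. Hence $b_t\le\lambda^{-2}$ for all $t$.

For $t\le\lambda^2n/8$, the row means over $l\notin J$ are within $2t/(\lambda n)$ of one. Lemma A.1 then yields
$$b_t\le6t/(\lambda n)+(1-\lambda/2)b_{t+1}.$$
Iterating gives $b_t=O(1/n)$ for $t\le8$. For each such $t$, all the permanents $\mathrm{per}(I,J)$ thus agree up to a factor $1+O(1/n)$.

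For distinct $i_1,\dots,i_t$ and distinct $j_1,\dots,j_t$, forming the sets $I$ and $J$,
$$\Pr(\pi_{i_1}=j_1,\dots,\pi_{i_t}=j_t)=\frac{\mathrm{per}(I,J)}{\mathrm{per}(\emptyset,\emptyset)}\prod_{l=1}^tw_{i_lj_l}.\tag{A.10}$$
Summing over the $j_l$ shows that the ratio in (A.10) equals $n^{-t}\{1+O(1/n)\}$. Note that it depends only on the sets $I$ and $J$.

**Step II. An antisymmetric kernel.** Call $z=(i,i';j,j')\in[n]^4$ a couple. With $e_i$ the coordinate vectors, define
$$K(z_1,z_2)=n^2\,(e_{i_1}-e_{i_1'})^\top A(e_{i_2}-e_{i_2'})\cdot(e_{j_1}-e_{j_1'})^\top B(e_{j_2}-e_{j_2'}).$$
Let $T_0=\sum A_{ii'}B_{\pi_i\pi_{i'}}$. Sum $K/n^2$ over distinct row indices, with each column index equal to the image of its row index under $\pi$. Since $B$ has unit row sums, the result is
$$4\{(n-2)(n-3)T_0-2(n-3)(|A|-T_0)+(n-4)|A|+2T_0\}=4(n-1)(n-2)T.$$

Order the rows uniformly at random and group the pairs $(i,\pi_i)$ into $\lfloor n/2\rfloor$ disjoint couples $z_1,z_2,\dots$. Let $U$ be the average of $K_{ll'}=K(z_l,z_{l'})$ over $l\ne l'$. The preceding identity says that $E(U\mid\pi)=4nT/(n-3)$. Therefore $ET=(n-3)EK_{12}/(4n)$, and
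$$\mathrm{Var}(T)\le\mathrm{Var}(U)\le C\Big\{\frac{EK_{12}^2}{n^2}+\frac{|\mathrm{Cov}(K_{12},K_{13})|}n+|\mathrm{Cov}(K_{12},K_{34})|\Big\}.\tag{A.11}$$

Let $\mathbb E$ denote the average over independent uniform indices. By (A.10), for $r\le4$ the law of $(z_1,\dots,z_r)$ has density $\eta_r\prod_lw(z_l)$ with respect to $\mathbb E$, where $w(z)=w_{ij}w_{i'j'}$. The factor $\eta_r$ is zero if a row or a column is repeated, and is $1+O(1/n)$ otherwise.

Swapping $j$ and $j'$ within a couple leaves $\eta_r$ unchanged and reverses the sign of $K$. If a couple enters exactly one factor $K$, we may therefore replace its weight $w(z)$ by the odd part
$$v(z)=\tfrac12(w_{ij}w_{i'j'}-w_{ij'}w_{i'j}).$$
This function satisfies $|v|\le C$ and $\mathbb Ev^2\le C\|G\|^2$. Write $v_l=v(z_l)$.

**Step III. The variance.** The assumptions on $A$ and $B$ give
$$\sup_{z_1}\mathbb E_{z_2}|K_{12}|\le16,\qquad\mathbb E|K_{12}|\le16|A|/n,\qquad\mathbb EK_{12}^2\le256\|A\|^2\|B\|^2.$$
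By Schur's test, the symmetric kernel $|K|$ has operator norm at most $16$ on $L^2(\mathbb E)$. Using either this fact or $|v|\le C$, we get
$$\mathbb E|v_1v_2K_{12}|+\mathbb E|v_2v_3K_{12}K_{13}|\le C\beta.$$
As $\beta\le1$, it follows that $|\mathrm{Cov}(K_{12},K_{13})|\le C\beta$.

Next,
$$\mathrm{Cov}(K_{12},K_{34})=\mathbb E\big[v_1v_2v_3v_4K_{12}K_{34}\{\eta_4-\eta_2(z_1,z_2)\eta_2(z_3,z_4)\}\big].$$
The expression in braces is bounded. It is $O(1/n)$ unless $(z_3,z_4)$ shares a row or a column with $(z_1,z_2)$. If the shared index belongs to $z_3$, say, average first over $z_4$, which gives a bounded factor, and then over $z_3$, which gives a factor $1/n$. Hence this covariance is $O(\beta/n)$. The variance bound now follows from (A.11).

**Step IV. The mean.** Since $A$ has zero diagonal, requiring two of the four row indices to coincide reduces the average of each entry of $A$ in $K_{12}$ to at most $n^{-2}$. The same holds for $B$ and the columns. Thus repeated indices contribute $O(1/n)$ to $\mathbb E|K_{12}|$, and
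$$EK_{12}=\mathbb E\{w(z_1)w(z_2)K_{12}\}+O(1/n).$$
Because $w$ has unit row and column means, $\mathbb E\{w(z)(e_i-e_{i'})(e_j-e_{j'})^\top\}=2G/n$. The leading term is therefore $4\,\mathrm{tr}(AGBG^\top)$. This is bounded, so the claim on $ET$ follows. ∎

#### A.3.2 Proof of Theorem 4.2

The $X$-sample is uniform for every $\varepsilon$, so its order statistic is independent of the signs. Consequently,
$$\mathcal L(y)=E\prod_{j}\{1+g_\varepsilon(X_{(j)},y_j)\}=\sum_{J\subset[n]}\mathcal L_J(y),\qquad\mathcal L_J(y)=E\prod_{j\in J}g_\varepsilon(X_{(j)},y_j).$$
The functions $\mathcal L_J$ are orthogonal, because $\int g_\varepsilon(x,y)\,dy=0$.

Let $M$ be a set of $r$ disjoint pairs of labels. Let $P_M$ be the probability that $X_{(j)}$ and $X_{(j')}$ share a cube for every $\{j,j'\}\in M$. We use two facts:
$$P_M\le(n/k)^r,\qquad\sum_{M\text{ with }r\text{ pairs}}P_M=\frac{(n)_{2r}}{2^r\,r!\,k^r}.\tag{A.12}$$
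The first is Proposition 2.2, applied to a set containing one label from each pair. The second holds because the number of such sets of pairs realized in a sample does not depend on how the sample is labelled.

The average over the signs in $\mathcal L_J$ vanishes unless each $\varepsilon_{ab}$ occurs an even number of times. Thus $\mathcal L_J=0$ when $J$ has odd size. When $J$ has size $2r$,
$$|\mathcal L_J(y)|\le\theta^{2r}\sum_MP_M1_M(y).$$
Here $M$ runs over the pairings of $J$, and $1_M(y)$ indicates that $y_j$ and $y_{j'}$ share a cube for every $\{j,j'\}\in M$.

Let $\gamma(M,M')$ be the number of connected components of $M\cup M'$. Then $\int1_M1_{M'}=m^{\gamma(M,M')-2r}$. Wick's formula for the $r$-th moment of a chi-square variable with $m$ degrees of freedom gives
$$\sum_{M'}m^{\gamma(M,M')}=m(m+2)\cdots(m+2r-2).$$
In $\int\mathcal L_J^2$, bound $P_{M'}$ by the first part of (A.12) and sum over $M'$. Then sum over $J$ and $M$ by the second part. This yields
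$$\int\mathcal L^2\le\sum_{r\ge0}\frac{m(m+2)\cdots(m+2r-2)}{2^r\,r!}\Big(\frac{n^3\theta^4}{k^2m^2}\Big)^r=\Big(1-\frac{n^3\theta^4}{k^2m^2}\Big)^{-m/2}.\qquad∎$$

## References

Albert, M., Laurent, B., Marrel, A., and Meynaoui, A. (2022). Adaptive test of independence based on HSIC measures. *Ann. Statist.* 50.

Arias-Castro, E., Pelletier, B., and Saligrama, V. (2018). Remember the curse of dimensionality: the case of goodness-of-fit testing in arbitrary dimension. *J. Nonparametr. Stat.* 30.

Berrett, T. B., Kontoyiannis, I., and Samworth, R. J. (2021). Optimal rates for independence testing via U-statistic permutation tests. *Ann. Statist.* 49.

Carlier, G., Delalande, A., and Mérigot, Q. (2024). Quantitative stability of the pushforward operation by an optimal transport map. arXiv:2401.01088.

Chernozhukov, V., Galichon, A., Hallin, M., and Henry, M. (2017). Monge–Kantorovich depth, quantiles, ranks and signs. *Ann. Statist.* 45.

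Deb, N., Bhattacharya, B. B., and Sen, B. (2021). Pitman efficiency lower bounds for multivariate distribution-free tests based on optimal transport. arXiv:2104.01986.

Deb, N. and Sen, B. (2023). Multivariate rank-based distribution-free nonparametric testing using measure transportation. *J. Amer. Statist. Assoc.* 118.

Diakonikolas, I. and Kane, D. M. (2016). A new approach for testing properties of discrete distributions. *Proc. FOCS*; arXiv:1601.05557.

Ghosal, P. and Sen, B. (2022). Multivariate ranks and quantiles using optimal transport: consistency, rates and nonparametric testing. *Ann. Statist.* 50.

Hallin, M., del Barrio, E., Cuesta-Albertos, J., and Matrán, C. (2021). Distribution and quantile functions, ranks and signs in dimension $d$: a measure transportation approach. *Ann. Statist.* 49.

Hallin, M. and Werker, B. J. M. (2003). Semi-parametric efficiency, distribution-freeness and invariance. *Bernoulli* 9.

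Hoeffding, W. (1948). A non-parametric test of independence. *Ann. Math. Statist.* 19.

Ingster, Yu. I. (1989). An asymptotically minimax test of the hypothesis of independence. *J. Soviet Math.* 44.

Kim, I., Balakrishnan, S., and Wasserman, L. (2022). Minimax optimality of permutation tests. *Ann. Statist.* 50.

Liu, S., Shao, Q., and Xu, J. (2026). Cramér-type moderate deviation for double index permutation statistics. arXiv:2603.25459.

McCullagh, P. (2014). An asymptotic approximation for the permanent of a doubly stochastic matrix. *J. Stat. Comput. Simul.* 84; arXiv:1205.5723.

Shi, H., Drton, M., Hallin, M., and Han, F. (2021). Distribution-free tests of multivariate independence based on center-outward quadrant, Spearman, Kendall, and van der Waerden statistics. arXiv:2111.15567.

Shi, H., Drton, M., and Han, F. (2022). Distribution-free consistent independence tests via center-outward ranks and signs. *J. Amer. Statist. Assoc.* 117; arXiv:1909.10024.

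Shi, H., Hallin, M., Drton, M., and Han, F. (2022). On universally consistent and fully distribution-free rank tests of vector independence. *Ann. Statist.* 50.

Sinkhorn, R. (1964). A relationship between arbitrary positive matrices and doubly stochastic matrices. *Ann. Math. Statist.* 35.

Székely, G. J., Rizzo, M. L., and Bakirov, N. K. (2007). Measuring and testing dependence by correlation of distances. *Ann. Statist.* 35.

Tukey, J. W. (1947). Non-parametric estimation II. Statistically equivalent blocks and tolerance regions: the continuous case. *Ann. Math. Statist.* 18.

Zou, M., Xu, J., Ding, P., and Han, F. (2026). Decoupling and randomization for double-indexed permutation statistics. arXiv:2601.20018.
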